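# On the Optimal Convergence Rate of Federated Learning with Arbitrarily Pruned or Compressed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) on small devices often gives each client a pruned or compressed copy of the global model. Existing analyses bound the resulting error by a quickly decaying term plus a floor of order $\delta^2\|\theta\|^2$, where $\delta^2$ is the relative distortion of the copy. They leave open whether a better algorithm can approach the solution of standard FL, and how fast. We answer this for generalized linear models in high dimension. For smooth convex losses and models of norm at most $B$, the minimax squared gradient norm after $M$ client sessions is
$$\Theta\Big(B^2\min\Big\{1,\frac{\delta^2}{(1-\delta^2)\ln M}\Big\}\Big).$$
The lower bound covers every adaptive pruning strategy that keeps a fraction $1-\delta^2$ of the weights. It also covers **every interactive protocol** that exchanges $\log_2(1/\delta)$ bits per parameter with each stateless client. The floor can therefore be passed, but only at exponential cost, even on well-conditioned problems with IID data. For logistic regression we determine the exact exponent of the rate. We also show that the logarithmic rate persists for the output layer of a ReLU network when uploads are private and of unlimited size.

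## 1 Introduction

Many devices that hold useful data cannot store or transmit the model that a server wants to train. A common remedy is to give each device a smaller version of it, obtained by masking, dropout or quantization [2, 3]. Zhou, Lan, Venkataramani and Ding [1] analyzed such algorithms for arbitrary time-varying masks. After $Q$ rounds, their bound on the squared gradient norm is $O(1/\sqrt Q)$ plus a term proportional to $\delta^2$ times the average of $\|\theta_q\|^2$. Later analyses have similar residual terms [4, 5].

These results concern particular algorithms. They do not say whether small clients can, by some method, train the full model at a rate comparable to that of standard FL. A better mask design or a different form of compression might remove the residual term at modest cost.

We show that the cost is exponential, and we determine it. With $d$ parameters and any constant number of bits per parameter, reaching squared gradient norm $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ client sessions throughout the range $1/d\ll\varepsilon\ll1/\ln d$. Standard FL needs only $\mathrm{poly}(d/\varepsilon)$. The reason is that a limited session behaves as if the prediction $\langle\theta,x\rangle$ were observed through Gaussian noise of variance $\|\theta\|^2\delta^2/(1-\delta^2)$. Training then requires deconvolution, and interaction cannot reduce the noise.

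The contributions are as follows.

- We prove matching upper and lower bounds of order $1/\ln M$ for smooth convex losses, with the optimal dependence on $\delta$. The lower bound allows arbitrary two-way protocols and unlimited computation (Theorem 1).
- For logistic regression we find the optimal rate, including the constant in its exponent. It is slower than every power of $M$ (Theorem 2).
- We extend the logarithmic rate to a network that is much larger than its inputs, where only the download is limited and the upload is locally private (Theorem 3).

## 2 Background

**Standard Federated Learning.** We consider the objective
$$F(\theta)=\mathbb E_{x\sim P}\,\ell(\langle\theta,x\rangle),\qquad\theta\in\mathbb R^d .$$
For binary classification, $x$ is the feature vector multiplied by its label. The logistic loss is $\ell(z)=\ln(1+e^{-z})$, and the squared hinge loss with margin $b$ is $\ell(z)=\frac12(b-z)_+^2$. Training has $Q$ rounds with $N$ clients each. We call one client's participation in one round a *session*, so there are $M=NQ$ sessions.

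**Model Pruning.** A client with mask $m\in\{0,1\}^d$ trains $\theta\odot m$ using the gradients $\ell'(\langle\theta\odot m,x\rangle)\,x\odot m$. These depend only on the coordinates of $x$ that the mask keeps. Keeping the largest $pd$ weights gives $\|\theta-\theta\odot m\|^2\le(1-p)\|\theta\|^2$, which is the pruning-noise assumption of [1] with $\delta^2=1-p$.

## 3 Related Work

**Sub-model training.** Shulgin and Richtárik [4] exhibit the bias of independent subnetwork training on quadratics. Deng, Qiao and Mahdavi [5] prove convergence for a masked objective, with a residual error for the original one. For linear models, masking is a form of learning with limited attribute observation [12], where Bullins, Hazan and Koren [13] prove precision limits for a fixed number of observed attributes. We allow a constant fraction of the attributes, and our main lower bound allows arbitrary messages.

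**Communication-constrained learning.** Known bounds for interactive estimation and optimization show slowdowns that are polynomial in the dimension [6, 7, 8]. Tyurin [9] proves a polynomial cost of the downlink under random sparsification. The closest exponential bound is that of Dagan and Feldman [10], for *non-interactive* learning of linear models. Enumerating all possible downloads extends it to interactive protocols only for budgets that are a small power of $d$. To our knowledge, no super-polynomial lower bound was known for convex linear models with unlimited rounds and a budget proportional to $d$.

**Deconvolution and inner products.** Logarithmic rates and high-frequency perturbations are classical in Gaussian deconvolution [14, 15]. Unbiased estimation of an analytic surrogate for the loss appears in [11, 12, 16, 25], and exact debiasing of independent dropout in [24]. Our encoder uses the rejection sampling of [23]. Our hard instances hide a one-dimensional law in a random direction, as in [21], and Lemma 6 uses the average-correlation argument of [26]. Inner products under limited communication are studied in [17, 18, 19, 20]. We need Gaussian decay of their conditional characteristic function with the exact variance, and we derive it from the Babenko–Beckner inequality [22].

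## 4 Our Main Results

### 4.1 FL under Arbitrary Pruning and Compression

An algorithm runs $M$ sessions in sequence and outputs $\hat\theta\in\mathbb R^d$. In each session a client receives $T$ fresh independent samples from $P$. The server remembers everything. The client knows the session number and a random string shared by all parties, but learns about earlier sessions only from the server. Computation is unlimited. We consider three kinds of session.

- **Mask sessions with keep ratio $p$.** The server chooses at most $pd$ coordinates and sees those coordinates of all $T$ samples exactly. It can thus simulate any local training of the pruned model. This includes the framework of [1] for every mask policy within the budget.
- **Bit sessions with $R$ bits per parameter.** The server and client run any interactive protocol with at most $Rd$ bits in total. Messages may be quantized weights, sketches, distilled models or anything else.
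- **Private sessions with $R$ bits per parameter.** The server sends at most $Rd$ bits. The reply may have any length, but must be $\alpha$-locally private: changing the client's samples changes the probability of any set of replies by a factor of at most $e^\alpha$.

Define the *distortion* by $\delta^2=1-p$ for mask sessions and $\delta^2=4^{-R}$ otherwise. In all cases we write $p=1-\delta^2$ and assume $0<\delta<1$.

The upper bounds use the following algorithm. It replaces $\ell'$ by a band-limited function $\phi(z)=\mathrm{Re}\int e^{i\xi z}\nu(d\xi)$ and estimates each $e^{i\xi\langle\theta,x\rangle}$ without bias.

> **Algorithm 1 (training with a deconvolved loss).**
>
> **Input:** a norm bound $B$, a slack $\eta\in(0,1]$, and a complex measure $\nu$ on $[-\omega,\omega]$ of total variation $K$.
>
> Set $B'=(1+\eta)B$, $\sigma^2=(1+\eta)B'^2\delta^2/p$ and $\theta_1=0$. In round $q=1,\dots,Q$, with $\theta=\theta_q$, each of $N$ clients uses one sample $x$ and its own uniformly random index $J\in[d]$, shared with the server.
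>
> 1. *In a mask session,* keep coordinate $j$ independently with probability $p_j=\theta_j^2/(\theta_j^2+\sigma^2/d)$, except that $p_J=1$. Set
> $$E_\xi=\prod_{j\text{ kept}}\Big(1+\frac{e^{i\xi\theta_jx_j}-1}{p_j}\Big).$$
> *In a bit session,* transmit $\tilde\theta\sim N(\theta,\frac{\sigma^2}{d}I)$ by the encoding in Lemma 5. Set
> $$E_\xi=\exp\Big(i\xi\langle\tilde\theta,x\rangle+\frac{\xi^2\sigma^2\|x\|^2}{2d}\Big).$$
> 2. The client returns $\hat g=d\,x_J\,\mathrm{Re}\int E_\xi\,\nu(d\xi)$. In a bit session it first rounds $\hat g$ without bias to $\pm d^{3/2}Ke^{\sigma^2\omega^2/2}$. If step 1 would exceed the budget, $\hat g=0$.
> 3. The server subtracts the average of the vectors $\hat g\,e_J$ from $\theta_q$ and projects onto the ball of radius $B'$ to obtain $\theta_{q+1}$.
>
> **Output:** a uniformly random one of $\theta_2,\dots,\theta_{Q+1}$.

### 4.2 Notations and Assumptions

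Throughout, $d\ge3$.

**Assumption 1 (Smoothness).** The loss $\ell$ is convex and $\ell'$ is $1$-Lipschitz.

**Assumption 2 (Normalized data).** $\|x\|\le\sqrt d$ almost surely, and $\mathbb E\,xx^\top\preceq I$.

**Assumption 3 (Bounded solution).** $F$ has a minimizer of norm at most $B$.

Under these assumptions $F$ is convex and $1$-smooth. For a given kind of session, define
$$\mathcal R_\ell(M)=\inf_{\text{algorithms}}\ \sup_P\ \mathbb E\|\nabla F(\hat\theta)\|^2,$$
where $P$ ranges over the distributions satisfying Assumptions 2 and 3. If $|\ell'(0)|\le B$ and there is no budget, projected stochastic gradient descent achieves error $O(B^2\sqrt{d/M})$.

### 4.3 Convergence Analysis

The proofs are in the Appendix.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for both mask and bit sessions. Suppose that*
$$M\ge d^8\qquad\text{and}\qquad T\ln M\le c\,\delta^2(1-\delta^2)^5d. \tag{1}$$
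*Then every loss satisfying Assumption 1 and $|\ell'(0)|\le B$ has*
$$\mathcal R_\ell(M)\le CB^2\min\Big\{1,\frac{\delta^2}{(1-\delta^2)\ln M}\Big\}.$$
*The squared hinge loss with margin $B$ has*
$$\mathcal R_\ell(M)\ge cB^2\min\Big\{1,\frac{\delta^2}{(1-\delta^2)\ln M}\Big\},$$
*even if $F$ is promised to be $\frac1{10}$-strongly convex.*

**Remark 1 (The pruning-induced floor).** For fixed $\delta$, the optimal error is the floor $\delta^2B^2$ divided by $\ln M$. It falls to $O_\delta(B^2/d)$ at the end of the range (1) when $T=1$. No choice of masks, coverage, local steps or aggregation can replace the floor in [1] by a term $\mathrm{poly}(d)/M^a$ with $a>0$. Since $F-\min F\ge\frac12\|\nabla F\|^2$, the lower bound also applies to excess risk.

**Remark 2 (Both directions matter).** With a free download, one uploaded bit per session gives a polynomial rate: the client rounds a random coordinate of its gradient. With a free upload, the client can send its data. The exponential cost appears only when both directions are limited.

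**Remark 3 (Small budgets).** Let $T=1$ and allow $k$ bits per session, where $d^{6/7}\le k\le d/(8\ln d)$. Then $1-\delta^2=\Theta(k/d)$. For large $d$, Theorem 1 shows that the error after $e^{d/k}$ sessions is still $\Omega(B^2)$. Up to a constant, this is the guarantee of the untrained model.

**Theorem 2.** *Fix $B$ and $\delta$, and let $\ell$ be the logistic loss. Let $d\to\infty$ with $\ln M/\ln d\to\infty$ and $T\ln M=o(d)$. For both mask and bit sessions,*
$$\mathcal R_\ell(M)=\exp\Big(-(1+o(1))\,\frac{2\pi}{B}\sqrt{\frac{1-\delta^2}{\delta^2}\,\ln M}\Big).$$

**Remark 4 (The value of a bit).** For bit sessions the factor $(1-\delta^2)/\delta^2$ equals $4^R-1$, the signal-to-noise ratio of a Gaussian channel of capacity $R$. One download followed by a one-bit reply attains the optimal exponent.

In large networks a single example may fit within the budget, and it is privacy that prevents the client from sending it. To cover this case, let $d=n^2$ and consider inputs $(u,v)$ with $u\in\mathbb R^n$, $\|u\|\le\sqrt n$ and $v\in\{\pm1\}^n$. The features $x=uv^\top$ are computed by a fixed ReLU layer, because
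$$u_iv_j=(u_i+\sqrt n\,v_j)_++(-u_i-\sqrt n\,v_j)_+-\sqrt n .$$
The output layer has $d$ trainable weights, while an input has only $2\sqrt d$ coordinates.

**Theorem 3.** *For every $R>0$ there are $c_R,C_R>0$ with the following property. Restrict $P$ to samples $x=uv^\top$ as above, and let $\ell$ be the squared hinge loss with margin $B/4$. If $d^8\le M\le e^{c_R\sqrt d}$, $T\le d/\ln d$ and $1\le\alpha\le\ln M$, then private sessions satisfy*
$$\frac{c_RB^2}{\ln M}\le\mathcal R_\ell(M)\le\frac{C_RB^2}{\ln M}.$$

**Remark 5 (Heterogeneity and client memory).** The lower bounds hold already for IID data, and they apply to clients of different capacities with the largest budget among them. The upper bounds use one sample per session. They therefore hold for non-IID data when clients are sampled independently according to their weights in $F$. In bit sessions, a client that keeps $R'd$ bits between sessions can store them at the server, so the lower bounds apply with $R+2R'$ in place of $R$.

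**Remark 6 (Scope).** The budget is a cap on every session, and samples are fresh in every session. Our lower bounds do not cover occasional full-size clients, or clients that revisit the same examples in many sessions. Algorithm 1 is intended to establish the rates, and its encoder for bit sessions takes exponential time.

## 5 Conclusion

We determined how fast FL with pruned or compressed models can approach the solution of standard FL for generalized linear models in high dimension. The worst-case rate is logarithmic in the number of sessions, and even logistic regression admits no polynomial rate. A single distortion parameter governs both masks and arbitrary two-way protocols. The optimal rate for networks with trained hidden layers remains open.

## Appendix A. Proof of Theorems 1, 2 and 3

### A.1 Problem summary and notations

The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise. We write $\hat f(\zeta)=\int f(x)e^{i\langle\zeta,x\rangle}dx$ and use four standard facts.

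**(F1) Babenko–Beckner inequality [22].** For $r\ge2$ and $r'=r/(r-1)$,
$$\|\hat f\|_r\le(2\pi)^{d/r}\big(r'^{1/r'}/r^{1/r}\big)^{d/2}\|f\|_{r'}.$$

**(F2) Jackson's theorem.** A $1$-Lipschitz function of period $4U$ is within $CU/(j+1)$, uniformly, of a trigonometric polynomial of degree at most $j$ with that period.

**(F3) Chi-square tails.** For $0<z\le1$,
$$\Pr[\chi_j^2\le(1-z)j]\le e^{-z^2j/4},\qquad\Pr[\chi_j^2\ge(1+z)j]\le e^{-z^2j/8},\qquad\Pr[\chi_j^2\le zj]\le(ez)^{j/2}.$$

**(F4) Hellinger distance.** Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $H$ is a metric, does not increase under post-processing, and bounds the total variation distance $\mathrm{TV}$. For two sequential experiments, $H^2$ is at most the sum over steps of the largest conditional $H^2$ given a common history. The same chain rule holds for $\mathrm{TV}$.

**Hard distributions.** Let $g$ be a Gaussian density on $\mathbb R$ with mean $t_0$. We call probability densities $A_+,A_-$ an *$\omega$-pair over $g$* if
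$$d^{-2}g\le A_\pm\le d^2g,\qquad A_+-A_-=2hg,\qquad h(t)=\frac1\omega\int_\omega^{2\omega}\psi(\xi)\sin(\xi(t-t_0))\,d\xi,$$
for some real function $\psi$ with $|\psi|\le d^2$. Every such $h$ satisfies $\int hg=0$ by symmetry.

Let $w$ be a unit vector, and let $0<\epsilon\le1/20$ with $\epsilon^3d\ge100$. Define $\tilde P_\pm^w$ as the law of $x=tw+x_\perp$, where $t\sim A_\pm$ and $x_\perp\sim N(0,(1-\epsilon)(I-ww^\top))$ are independent.

Obtain $P_\pm^w$ by two truncations: replace $t$ by $0$ if $t^2>\epsilon d/2$, and replace $x_\perp$ by $0$ if $\|x_\perp\|^2>(1-\epsilon/2)d$. The truncated $x_\perp$ is symmetric. By (F3) and Cauchy–Schwarz, its covariance on $w^\perp$ lies between $\frac12I$ and $I$. Thus $P^w_\pm$ satisfies Assumption 2 whenever $\int t^2A_\pm\le1$. For every real $b$, its objective satisfies
$$\nabla F_\pm(bw)=\Big(\int_{t^2\le\epsilon d/2}t\,\ell'(bt)A_\pm(t)\,dt\Big)w. \tag{2}$$

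### A.2 Convergence Analysis

The argument has four parts.

- Lemmas 1 and 2 show that limited sessions cannot distinguish the two members of an $\omega$-pair.
- Lemmas 3 and 4 turn this into an optimization error.
- Lemma 5 analyzes Algorithm 1.
- Lemma 6 replaces Lemma 1 for the network of Theorem 3.

**Lemma 1.** *Suppose $p^2d\ge4$. Let $w$ be uniform on the unit sphere, and let $y$ be independent and uniform on $[y_0,(1+p)y_0]$. If $0\le f\le\Phi$, $\int f\le b$ with $b>0$, and $r\ge2$, then*
$$\mathbb E\big[b^{1-r}|\hat f(yw)|^r\big]\le\Phi\Big(\frac{2\pi d}{ry_0^2}\Big)^{d/2}.$$

*Proof.* By Stirling's formula the sphere has area at least $\frac12\sqrt d\,(2\pi e/d)^{d/2}$. The density of $yw$ is at most the reciprocal of $py_0^d$ times this area, so it is at most $(d/(2\pi ey_0^2))^{d/2}$.

We have $\|f\|_{r'}^r\le(\Phi^{r'-1}b)^{r-1}=\Phi b^{r-1}$ and $r'^{\,r-1}\le e$. Hence (F1) gives $\int|\hat f|^r\le(2\pi)^d(e/r)^{d/2}\Phi b^{r-1}$. Multiplying the two bounds proves the claim. ∎

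**Lemma 2.** *Let $0<\eta\le1/20$, $\epsilon=\eta p$ and $\Lambda=\delta^2\omega^2/p$. Let $A_\pm$ be an $\omega$-pair over the density $g$ of $N(t_0,1/\epsilon)$. Suppose that*
$$\max\{T(\ln d+t_0^2),\ \Lambda/p\}\le\epsilon^3d/100,\qquad(1-5\eta)\Lambda\ge\ln M+9\ln d. \tag{3}$$
*For every algorithm with $M$ mask sessions or $M$ bit sessions, there is a unit vector $w$ such that the output laws under $P_+^w$ and $P_-^w$ have $\mathrm{TV}\le1/2$.*

*Proof.* For mask sessions take $w=d^{-1/2}(1,\dots,1)$. For bit sessions take $w$ uniform on the sphere. We first use the laws $\tilde P_\pm^w$. Fix the shared random string, a session, and the server's history before that session. Expectations are for fixed $w$ unless a subscript indicates otherwise.

**Step 1: changing one sample.** Change the $T$ samples from $\tilde P_+^w$ to $\tilde P_-^w$ one at a time. Let $x$ be the sample being changed, $Y$ the other samples, and $\pi$ what the server observes in the session. In Steps 1 to 4, expectations refer to the experiment in which $t=\langle w,x\rangle$ has density $g$.

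Relative to this experiment, the two laws of $(\pi,Y)$ have densities $\mathbb E[A_\pm(t)/g(t)\mid\pi,Y]$. These are at least $d^{-2}$ and differ by $2\,\mathbb E[h(t)\mid\pi,Y]$. Therefore
$$H^2\le d^2\,\mathbb E\big|\mathbb E[h(t)\mid\pi,Y]\big|^2\le\frac{d^6}\omega\int_\omega^{2\omega}\mathbb E\big|\mathbb E[e^{i\xi t}\mid\pi,Y]\big|^2d\xi. \tag{4}$$

**Step 2: extracting an isotropic Gaussian.** Put $\gamma=1-2\epsilon$. Write $x=Z+G$ with $Z=aw+Z_\perp$, where
$$G\sim N(0,\gamma I),\qquad a\sim N(t_0,1/\epsilon-\gamma),\qquad Z_\perp\sim N(0,\epsilon(I-ww^\top))$$
are independent. Let $\kappa=1-\gamma\epsilon$, so that $\kappa\ge\gamma$. Given $(x,\pi,Y)$, the variable $a$ is Gaussian with mean $t_0+\kappa(t-t_0)$ and variance $\gamma\kappa$.

For real $y$ and $\lambda=(\xi-y)/\kappa$, it follows that
$$\mathbb E[e^{i\lambda a+iyt}\mid x,\pi,Y]=e^{i\lambda(1-\kappa)t_0}\,e^{-\lambda^2\gamma\kappa/2}\,e^{i\xi t}.$$
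Now $t=a+\langle w,G\rangle$, and $a$ is a function of $Z$. Conditioning on $Z$ and using Jensen's inequality and $\lambda^2\gamma\kappa\le(y-\xi)^2$ gives
$$\mathbb E\big|\mathbb E[e^{i\xi t}\mid\pi,Y]\big|^2\le e^{(y-\xi)^2}\,\mathcal C,\qquad\mathcal C:=\mathbb E\big|\mathbb E[e^{iy\langle w,G\rangle}\mid\pi,Y,Z]\big|^2. \tag{5}$$

Choose $y_0=\omega/p$ and $y=\xi+\delta^2y_0$. When $\xi$ is uniform on $[\omega,2\omega]$, $y$ is uniform on $[y_0,(1+p)y_0]$. Also $\delta^2y_0^2=\Lambda/p$ and $(y-\xi)^2=\delta^2\Lambda/p$.

We claim that $\mathcal C\le\bar{\mathcal C}(w,y)$ for a function $\bar{\mathcal C}$ that does not depend on the history and satisfies
$$\mathbb E_{w,y}\,\bar{\mathcal C}\le6e^{-(1-5\epsilon)\Lambda/p}. \tag{6}$$
In a mask session, at least $\delta^2d$ coordinates of $G$ are independent of $(\pi,Y,Z)$ and of the other coordinates. Hence $\mathcal C\le e^{-\gamma\delta^2y_0^2}$, which proves (6). Steps 3 and 4 prove (6) for bit sessions.

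**Step 3: the side information.** Let $L_w$ be the law of $(Y,Z)$. Let $L_0$ be the law under which the samples in $Y$ are $N(0,(1-\epsilon)I)$ and $Z$ is $N(0,\epsilon I)$, all independent. Define the events
$$\mathcal E=\Big\{a^2+\sum_{x'\in Y}\langle w,x'\rangle^2\le\epsilon^2d\Big\},\qquad\mathcal G=\{\|G\|^2\ge\gamma(1-\epsilon)d\}.$$
The laws $L_w$ and $L_0$ differ only along $w$. Using $A_\pm\le d^2g$, we get
$$\frac{dL_w}{dL_0}\le d^{2T}e^{\epsilon d/2}\le e^{\epsilon d}\quad\text{on }\mathcal E.$$
The same domination, (3), and $\mathbb Ee^{\chi_T^2/4}=2^{T/2}$ give
$$\Pr[\mathcal E^c]\le d^{2T}\Pr\big[2Tt_0^2+2\chi_T^2/\epsilon>\epsilon^2d\big]\le d^{2T}2^{T/2}e^{-\epsilon^3d/16}\le e^{-\epsilon^3d/32}. \tag{7}$$
By (F3), $\Pr[\mathcal G^c]\le e^{-\epsilon^2d/4}$. Both probabilities are at most $e^{-\Lambda/p}$. On $\mathcal G$, the density $\varphi$ of $G$ is at most $\Phi=(2\pi\gamma e^{1-\epsilon})^{-d/2}$.

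**Step 4: summing over transcripts.** There are at most $2^{Rd}=\delta^{-d}$ transcripts. By the rectangle property of protocols, the probability of $\pi$ given the samples is $\mathsf s_\pi\mathsf c_\pi(Y,x)$, with both factors in $[0,1]$. Only the server's factor $\mathsf s_\pi$ depends on the history. Define
$$b_{\pi,Y,Z}=\int\mathsf c_\pi(Y,Z+G)\varphi(G)\,dG,\qquad f_{\pi,Y,Z}(G)=\mathsf c_\pi(Y,Z+G)\varphi(G)\mathbf 1_{\mathcal G}.$$
These depend on neither $w$ nor the history. We omit terms with $b_{\pi,Y,Z}=0$.

Let
$$X=\mathbb E[e^{iy\langle w,G\rangle}\mathbf 1_{\mathcal E\cap\mathcal G}\mid\pi,Y,Z]=\mathbf 1_{\mathcal E}\,\hat f_{\pi,Y,Z}(yw)/b_{\pi,Y,Z}.$$
Using $\mathsf s_\pi\le1$ and Step 3,
$$\mathbb E|X|^r\le S(w,y):=e^{\epsilon d}\int\sum_\pi b_{\pi,Y,Z}^{1-r}\,|\hat f_{\pi,Y,Z}(yw)|^r\,dL_0 .$$
Choose $r=e^{3\epsilon}d/(\gamma\delta^2y_0^2)$, which is at least $2$ by (3). Lemma 1 gives
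$$\mathbb E_{w,y}S\le e^{\epsilon d}\delta^{-d}\,\Phi\Big(\frac{2\pi d}{ry_0^2}\Big)^{d/2}=\Big(\frac{e^{3\epsilon-1}d}{r\gamma\delta^2y_0^2}\Big)^{d/2}=e^{-d/2}.$$
Thus $\mathbb E|X|^2\le S^{2/r}$, and by concavity
$$\mathbb E_{w,y}S^{2/r}\le e^{-d/r}=e^{-\gamma e^{-3\epsilon}\Lambda/p}\le e^{-(1-5\epsilon)\Lambda/p}.$$
Finally, $\mathcal C\le2\mathbb E|X|^2+2\Pr[\mathcal E^c\cup\mathcal G^c]\le2S^{2/r}+4e^{-\Lambda/p}$. This proves (6).

**Step 5: all sessions.** We have $\delta^2-(1-5\epsilon)=-(1-5\eta)p$. So (4), (5) and (6) bound the $H^2$ of one sample change, uniformly over histories, by a function of $w$ with mean at most $6d^6e^{-(1-5\eta)\Lambda}$.

The triangle inequality over the $T$ changes costs a factor $T^2\le d^2$. By (F4) and (3), the complete histories satisfy
$$\mathbb E_wH^2\le6Md^8e^{-(1-5\eta)\Lambda}\le6/d.$$
This remains true after averaging over the shared string. Hence some $w$ gives $\mathrm{TV}\le\sqrt{6/d}$.

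By the computation in (7) and by (F3), truncation changes a given sample with probability at most $2e^{-\epsilon^3d/32}\le2e^{-\Lambda}$. Passing to $P_\pm^w$ therefore adds at most $4MTe^{-\Lambda}\le4d^{-8}$. The total is below $1/2$, because (3) forces $d\ge100$. ∎

**Lemma 3.** *Let $F_\pm$ be convex and $1$-smooth, and $\mu$-strongly convex on the ball of radius $\varrho$ around $\theta^\circ$. Suppose $\nabla F_\pm(\theta^\circ)=\pm\Gamma$ with $\|\Gamma\|\le\mu\varrho/4$. Then both functions have a minimizer in that ball. If the laws of $\hat\theta$ in the two problems have $\mathrm{TV}\le1/2$, then*
$$\max_\pm\mathbb E_\pm\|\nabla F_\pm(\hat\theta)\|^2\ge\mu^2\|\Gamma\|^2/16 .$$

*Proof.* On the boundary of the ball, $F_\pm-F_\pm(\theta^\circ)\ge\mu\varrho^2/2-\|\Gamma\|\varrho>0$. Convexity gives the first claim.

If $\|\theta-\theta^\circ\|\le\|\Gamma\|/2$, smoothness gives $\|\nabla F_+(\theta)\|\ge\|\Gamma\|/2$. Otherwise the average $(F_++F_-)/2$, which is stationary at $\theta^\circ$, has gradient norm at least $\mu\|\Gamma\|/2$ at $\theta$. Since $\mu\le1$, the sets $\{\|\nabla F_\pm\|\ge\mu\|\Gamma\|/2\}$ cover $\mathbb R^d$. Their probabilities in the respective problems sum to at least $1/2$, so one of them is at least $1/4$. ∎

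**Lemma 4.** *Let $\ell(z)=\frac12(1-z)_+^2$. Let $\omega_0\le\omega\le\sqrt d$, where $\omega_0$ is a large absolute constant. Let $1\le s_0\le\sqrt d$, $s\in[s_0,2s_0]$ and $\tau\ge3$. There is an $\omega$-pair over the density $g$ of $N(0,s^2)$, with $h$ depending only on $\omega$ and $s_0$, such that $A_\pm\ge0.3$ on $[-1,1]$, $\int t^2A_\pm\le1$, and*
$$\int_{|t|\le\tau}t\,\ell'(t/2)A_\pm(t)\,dt=\pm\Gamma,\qquad c/\omega\le\Gamma\le C/\omega .$$

*Proof.* Fix a smooth nonzero $\zeta:\mathbb R\to[0,1]$ supported in $[1,2]$, and let $D(z)=\int\zeta(\xi)\cos(\xi z)\,d\xi$. This is an even Schwartz function with $\hat D(\xi)=\pi\zeta(|\xi|)$. Using $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\,\xi^{-2}d\xi$, we get
$$\int D=\int zD(z)\,dz=0,\qquad\int|z|D(z)\,dz=-2\int\zeta(\xi)\xi^{-2}d\xi<0. \tag{8}$$

For a small absolute constant $c_0$, set
$$h(t)=c_0s_0\omega\,[D(\omega(t-2))-D(\omega(t+2))].$$
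This has the required form, with $\psi(\xi)=2c_0s_0\omega\,\zeta(\xi/\omega)\sin2\xi$. Let $E=(|h|+d^{-2})g$. Since $s_0g\le1$, we have $\int(1+t^2)E\le Cc_0+5/d\le0.01$.

Put $\chi(t)=t(1-t/2)_+\mathbf 1_{|t|\le\tau}$, which equals $-t\ell'(t/2)$ on $[-\tau,\tau]$. Its integrals over $[-1,0]$ and $[0,1]$ are $-2/3$ and $1/3$, and $|\chi|\le1+t^2$. So the equations
$$a_1+a_2+\int E=1,\qquad-\tfrac23a_1+\tfrac13a_2+\int\chi E=0$$
have a solution with $a_1,a_2\in[0.3,1]$. Define
$$A_\pm=a_1\mathbf 1_{[-1,0)}+a_2\mathbf 1_{[0,1]}+E\pm hg .$$
These are probability densities with second moment at most $1/3+0.02$. They satisfy $d^{-2}g\le A_\pm\le Cd\,g\le d^2g$. The integral in the statement is $\pm\Gamma$, where $\Gamma=-\int\chi hg$.

Let $\Psi(t)=s_0g(t)(\chi(t)-\chi(-t))$. Changing variables gives
$$\Gamma=-c_0\int\Psi(2+z/\omega)D(z)\,dz .$$
The function $s_0g$ and its first two derivatives are bounded by absolute constants, and $s_0g(2)\ge c$. On $[1,3]$, the function $\Psi$ is smooth except at $2$, where its derivative jumps by $s_0g(2)$. Also $|\Psi(t)|\le C(1+t^2)$ everywhere. Thus there are numbers $b_0,b_1$ such that, for all real $z$,
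$$\big|\Psi(2+z)-b_0-b_1z-\tfrac12s_0g(2)|z|\big|\le Cz^2 .$$
By (8), $\Gamma=c_0s_0g(2)\,\omega^{-1}\int\zeta(\xi)\xi^{-2}d\xi+O(\omega^{-2})$. The claim follows for large $\omega_0$. ∎

**Lemma 5.** *Under Assumptions 1–3, suppose $|\phi(z)-\ell'(z)|\le\beta$ for $|z|\le2B\sqrt d$. For both mask and bit sessions, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac C{\eta^2}\Big[\frac{B^2}Q+\beta^2+d^3K^2e^{\sigma^2\omega^2}\Big(\frac1N+e^{-c\eta^2\delta^2pd}\Big)\Big].$$

*Proof.* **Moments.** First ignore the budget, and condition on $x$ and $J$. For masks, $E_\xi$ is a product of independent factors, one per coordinate. A factor equals $1$ if the coordinate is dropped or $\theta_j=0$. For $\theta_j\ne0$, the $j$th factor has mean $e^{i\xi\theta_jx_j}$ and second absolute moment
$$1+\frac{1-p_j}{p_j}\,|e^{i\xi\theta_jx_j}-1|^2\le\exp(\xi^2\sigma^2x_j^2/d).$$
Hence $\mathbb EE_\xi=e^{i\xi\langle\theta,x\rangle}$ and $\mathbb E|E_\xi|^2\le e^{\sigma^2\omega^2}$. For bit sessions the mean is the same and $|E_\xi|\le e^{\sigma^2\omega^2/2}$, so the rounding is well defined.

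In both cases $\hat g\,e_J$ has mean $\mathbb E[\phi(\langle\theta,x\rangle)x]$ and second moment at most $V=d^3K^2e^{\sigma^2\omega^2}$. Since $\mathbb Exx^\top\preceq I$, this mean is within $\beta$ of $\nabla F(\theta)$.

**The budget for masks.** Let $\rho=B'^2/(B'^2+\sigma^2)=p/(1+\eta\delta^2)$. By concavity, $\sum_j\theta_j^2/(\theta_j^2+\sigma^2/d)\le\rho d$. So the mask size is stochastically dominated by one plus a sum of $d$ independent Bernoulli variables with total mean $\rho d$. This sum has variance at most $d\rho(1-\rho)\le2\delta^2pd$. Since $p-\rho\ge\eta\delta^2p/2$, Bernstein's inequality bounds the probability of exceeding the budget by $Ce^{-c\eta^2\delta^2pd}$.

**The budget for bits.** The shared string lists $\lfloor\delta^{-d}/8\rfloor$ independent candidates from $N(0,(B'^2+\sigma^2)I/d)$. Let $L$ be the density ratio of $N(\theta,\sigma^2I/d)$ to this law, and let $L^*=\delta^{-d}e^{-\eta pd/8}$. The server accepts each candidate with probability $L\mathbf 1_{L\le L^*}/L^*$. It sends the index of the first accepted candidate, or a failure symbol. Together with the one-bit reply, this fits in $Rd$ bits. If the list is empty, nothing is sent.

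At the point $\theta+\sigma G/\sqrt d$, with $G\sim N(0,I)$,
$$\ln L\le-\frac d2\ln(1-\rho)+\frac\rho2(d-\|G\|^2)+\frac{\sigma\sqrt d\,\langle\theta,G\rangle}{B'^2+\sigma^2}.$$
Since $(1-\rho)/\delta^2=(1+\eta)/(1+\eta\delta^2)\ge e^{\eta p/2}$, the first term is at most $\ln L^*-\eta pd/8$. The last term is a centered Gaussian of variance at most $pd$. By (F3) and the Gaussian tail bound, $\Pr[L>L^*]\le2e^{-c\eta^2pd}$.

An accepted candidate has the target law conditioned on $L\le L^*$. Each candidate is accepted with probability $\Pr[L\le L^*]/L^*$, so all are rejected with probability at most $Ce^{-c\eta^2pd}$. The actual estimate can therefore be coupled to the ideal one outside an event of probability $Ce^{-c\eta^2pd}$.

For both kinds of session the actual estimate has second moment at most $V$. By Cauchy–Schwarz, the error $e_q$ of the averaged gradient in round $q$ satisfies
$$\mathbb E\|e_q\|^2\le2\beta^2+CVe^{-c\eta^2\delta^2pd}+V/N. \tag{9}$$

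**Descent.** Let $\Delta_q=\theta_{q+1}-\theta_q$. The projection gives $\langle\nabla F(\theta_q)+e_q,\Delta_q\rangle\le-\|\Delta_q\|^2$. By smoothness,
$$F(\theta_{q+1})\le F(\theta_q)-\tfrac14\|\Delta_q\|^2+\|e_q\|^2 .$$
Since $F(0)-\min F\le B^2/2$, summing over $q$ gives
$$\sum_q\|\Delta_q\|^2\le2B^2+4\sum_q\|e_q\|^2. \tag{10}$$

The projection also gives $-\Delta_q-\nabla F(\theta_q)-e_q=\lambda\theta_{q+1}$ with $\lambda\ge0$, where $\lambda=0$ unless $\|\theta_{q+1}\|=B'$. So $z=\nabla F(\theta_{q+1})+\lambda\theta_{q+1}$ has norm at most $2\|\Delta_q\|+\|e_q\|$. If $\lambda>0$, take a minimizer $\theta^*$ of norm at most $B$. Convexity gives
$$0\le\langle\nabla F(\theta_{q+1}),\theta_{q+1}-\theta^*\rangle\le2B'\|z\|-\lambda B'\eta B,$$
so $\lambda B'\le4\|z\|/\eta$. In all cases $\|\nabla F(\theta_{q+1})\|\le5\|z\|/\eta$. Square, average over $q$, and apply (9) and (10). ∎

**Lemma 6.** *Let $d=n^2$. Let $P_0$ be the law of independent $u\sim N(0,\frac12I_n)$ and uniform $v\in\{\pm1\}^n$. Let $W\in\mathbb R^{n\times n}$ have independent $N(0,4/d)$ entries. For every $K_0>0$ there is $\rho>0$, depending only on $K_0$, such that for all $\xi^2\le n$ and all functions $f$ with $|f|\le1$,*
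$$\Pr_W\Big[\big|\mathbb E_{P_0}f(u,v)e^{i\xi u^\top Wv}\big|>2e^{-\rho\xi^2}\Big]\le e^{-K_0d}.$$

*Proof.* Let $W'$ be an independent copy of $W$. Let $\Delta=W-W'$ have columns $\Delta_j$, and put
$$\mathcal J=\big|\mathbb E_{P_0}e^{i\xi u^\top\Delta v}\big|\le\mathbb E_u\prod_j|\cos(\xi\langle u,\Delta_j\rangle)| .$$
Let $r_j$ be the distance of $\Delta_j$ from the span of the earlier columns. Given $\Delta$ and the earlier inner products, $\xi\langle u,\Delta_j\rangle$ is Gaussian with variance $\xi^2r_j^2/2$. Any Gaussian $X$ of variance $b$ satisfies
$$\mathbb E|\cos X|\le\sqrt{(1+e^{-2b})/2}\le e^{-\min\{b,1\}/4}.$$
Hence $\mathcal J\le\exp\big(-\frac14\sum_j\min\{1,\xi^2r_j^2/2\}\big)$.

The variables $r_j^2\sim\frac8d\chi^2_{n-j+1}$ are independent. For $0<a\le1$ and $j\le\lceil n/2\rceil$, (F3) gives $\Pr[r_j^2\le a/n]\le a^{n/4}$. So outside an event of probability $2^na^{d/16}$, at least $n/4$ indices have $r_j^2>a/n$. In that case $\mathcal J\le e^{-2\rho\xi^2}$, with $\rho=a/64$.

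Let $\mathcal S$ be the event in the statement, and assume $\Pr[\mathcal S]>0$. For each $W\in\mathcal S$, multiply the expectation in the statement by a phase that makes it positive. Average over $W\in\mathcal S$ and apply Cauchy–Schwarz in $L^2(P_0)$. This gives
$$4e^{-2\rho\xi^2}\le\mathbb E[\mathcal J\mid W,W'\in\mathcal S]\le e^{-2\rho\xi^2}+2^na^{d/16}/\Pr[\mathcal S]^2 .$$
Therefore $\Pr[\mathcal S]^2\le(2e)^na^{d/16}$, which is at most $e^{-2K_0d}$ for small enough $a$. ∎

**Proof of Theorem 1.** Replacing $\ell(z)$ by $\ell(Bz)/B^2$ reduces to $B=1$.

*Lower bound.* Take $\eta=1/20$, $\epsilon=p/20$, and
$$\omega^2=\max\{\omega_1^2,\ 3p\ln M/\delta^2\},$$
where $\omega_1\ge\omega_0$ is an absolute constant large enough that $\Gamma\le1/80$ in Lemma 4. Use the pair of Lemma 4 with $s_0=s=\epsilon^{-1/2}$ and $\tau=\sqrt{\epsilon d/2}$.

We have $\Lambda\ge3\ln M$ and $\Lambda/p\le\max\{\omega_1^2/p^2,\ 3\ln M/p\}$. For small enough $c$, condition (1) therefore implies (3) and the hypotheses of Lemma 4. Let $w$ be given by Lemma 2.

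Since $A_\pm\ge0.3$ on $[-1,1]$, the law $P_\pm^w$ contains a centrally symmetric component of weight $0.6$ whose second moment matrix is at least $I/3$. The function $\ell(z)+\ell(-z)$ is $1$-strongly convex. So $F_\pm$ is strongly convex with constant $0.6\cdot\frac12\cdot\frac13=\frac1{10}$.

By (2), $\nabla F_\pm(w/2)=\pm\Gamma w$. Lemma 3 with $\varrho=1/2$ verifies Assumption 3 and gives $\mathcal R_\ell(M)\ge c/\omega^2$, as required.

*Upper bound.* Take $\eta=1$, so that $\sigma^2=8\delta^2/p$. Take $\omega^2=\ln M/(8\sigma^2)$, which is at most $d$ by (1). If $\omega<1$, output $0$, which has error at most $1$.

Otherwise let $U=2\sqrt d$, and extend $\ell'$ from $[-U,U]$ by reflection to a $1$-Lipschitz function of period $4U$. Applying (F2) with $j=\lfloor2U\omega/\pi\rfloor$ gives $\phi$ with frequencies in $[-\omega,\omega]$ and $\beta\le C/\omega$. By Cauchy–Schwarz and Parseval's identity, $K^2\le(2j+1)\sup|\phi|^2\le Cd^2$.

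Lemma 5 with $Q=d$ and $N=\lfloor M/d\rfloor$, together with (1), gives
$$\mathcal R_\ell(M)\le C\big(d^{-1}+\omega^{-2}+d^6M^{-7/8}\big)\le C/\omega^2 .\qquad∎$$

**Proof of Theorem 2.** Fix $0<\eta\le1/20$. In this proof constants may depend on $\eta$, $\delta$ and $B$.

*Upper bound.* We use the classical identity
$$\ell'(z)=-\frac12+\int_0^\infty\frac{\sin\xi z}{\sinh\pi\xi}\,d\xi .$$
Define $\phi$ by restricting the integral to $[\xi_0,\omega]$, where $\xi_0=e^{-\pi\omega}/(1+2B\sqrt d)$. For $\omega\ge1$ this gives $\beta\le Ce^{-\pi\omega}$ and $K\le C(\omega+\ln d)$.

Choose $\sigma^2\omega^2=(1-2\eta)\ln M$, $Q=\lfloor M^\eta\rfloor$ and $N=\lfloor M^{1-\eta}\rfloor$. Every term in Lemma 5 other than $\beta^2$ is at most $M^{-\eta+o(1)}$, which is $o(e^{-2\pi\omega})$. Therefore
$$\mathcal R_\ell(M)\le C\exp\Big(-\frac{2\pi}B\sqrt{\frac{(1-2\eta)\,p\ln M}{(1+\eta)^3\delta^2}}\Big).$$

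*Lower bound.* Let $b=(1-\eta)B$, and let $g_s$ be the density of $N(bs^2/2,s^2)$. Then
$$k_s(t):=-\ell'(bt)g_s(t)=C_s\,e^{-t^2/(2s^2)}\,\mathrm{sech}(bt/2)$$
for some $C_s>0$. In particular, $k_s$ is even.

Take $s^2=1/\epsilon=1/(\eta p)$ and $t_0=bs^2/2$. Fix $s'<1$ and $\lambda\in(0,1/2)$ small enough that $\int t^2(g_{s'}+3\lambda g_s)\le1$. Define
$$\psi(\xi)=\lambda\cos(\xi t_0),\qquad A_\pm=(1-2\lambda)g_{s'}+(2\lambda\pm h)g_s,\qquad\omega^2=\frac{p(\ln M+9\ln d)}{(1-5\eta)\delta^2}.$$
Since $|h|\le\lambda$ and $s'<s$, we have $\lambda g_s\le A_\pm\le Cg_s$. So for large $d$ this is an $\omega$-pair over $g_s$, and (3) holds. Let $w$ be given by Lemma 2.

By (2) and the evenness of $k_s$ and $k_{s'}$, we have $\nabla F_\pm(bw)=\mp\Gamma w$, where
$$\Gamma=\frac\lambda\omega\int_\omega^{2\omega}\cos^2(\xi t_0)\,I(\xi)\,d\xi+O(e^{-cd}),\qquad I(\xi)=\int t\,k_s(t)\sin(\xi t)\,dt=-\hat k_s'(\xi).$$
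The error term accounts for the truncation of $t$.

The Fourier transform of $\mathrm{sech}(bt/2)$ is $\frac{2\pi}b\,\mathrm{sech}(\pi\xi/b)$. Thus $I(\xi)$ is a positive constant times
$$\mathbb E\big[(\mathrm{sech}\cdot\tanh)\big(\pi(\xi+X/s)/b\big)\big],\qquad X\sim N(0,1).$$
The function $e^z\,\mathrm{sech}\,z\,\tanh z$ is bounded and tends to $2$ as $z\to\infty$. By dominated convergence, $e^{\pi\xi/b}I(\xi)$ tends to a positive constant. Hence $\Gamma\to0$, and the integrand defining $\Gamma$ is nonnegative for large $d$. Keeping only the interval $[\omega,\omega+\pi/t_0]$ and using $\omega=o(\sqrt d)$, we get
$$\Gamma\ge c\,e^{-\pi\omega/b}/\omega .$$

It remains to check local strong convexity. Under $P_\pm^w$, every unit vector $e$ satisfies $\mathbb E\langle e,x\rangle^2\ge c$ and $\mathbb E\langle e,x\rangle^4\le C$. For $\|\theta\|\le B$ and $z>0$, Chebyshev's inequality gives $\Pr[|\langle\theta,x\rangle|>z]\le B^2/z^2$. By Cauchy–Schwarz,
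$$e^\top\nabla^2F_\pm(\theta)\,e\ge\ell''(z)\big(c-\sqrt C\,B/z\big).$$
For a large constant $z$, the right side is a constant $\mu>0$ independent of $d$.

Lemma 3 with $\varrho=\eta B$ now verifies Assumption 3 and gives $\mathcal R_\ell(M)\ge c\,e^{-2\pi\omega/b}/\omega^2$. In both bounds, take logarithms, divide by $\sqrt{\ln M}$, let $d\to\infty$, and then let $\eta\to0$. ∎

**Proof of Theorem 3.** For the upper bound, use the bit-session algorithm of Theorem 1 with one sample per session. Pass its one-bit reply through randomized response with privacy level $1$, and rescale to remove the bias. This multiplies $V$ by a constant.

For the lower bound, rescale so that $B=4$. Taking $c_R$ small forces $n$ to be large. Let $\rho$ be given by Lemma 6 with $K_0=R\ln2+3$. Set $\omega^2=\max\{\omega_2^2,\ 5\ln M/\rho\}$, where $\omega_2$ is a large absolute constant. For small $c_R$ we have $4\omega^2\le n$.

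*The instances.* Draw $W$ as in Lemma 6. Under $P_0$, given $v$, the variable $t=u^\top Wv$ is $N(0,s_v^2)$ with $s_v^2=\|Wv\|^2/2$. Call $v$ *regular* if $s_v\in[1,2]$. Call $W$ *typical* if $\|W\|_F\le3$ and at most a fraction $e^{-cn}$ of the vectors $v$ are irregular. For each fixed $v$ we have $s_v^2\sim2\chi_n^2/n$. So by (F3) and Markov's inequality, $W$ is typical with probability at least $1/2$.

For typical $W$, define $\tilde P_\pm$ by modifying $P_0$ as follows. For regular $v$, replace the conditional law of $t$ by the density $A_\pm$ of Lemma 4, with $s_0=1$, $s=s_v$ and $\tau=\sqrt n/2$. Leave the component $u_\perp$ of $u$ orthogonal to $Wv$ unchanged. Then
$$\tilde P_\pm\le d^2P_0,\qquad\tilde P_+-\tilde P_-=2h(t)\,\mathbf 1_{v\text{ regular}}\,P_0,$$
where $h$ depends on neither $W$ nor $v$.

Obtain $P_\pm$ by setting $u=0$ for irregular $v$, setting $t=0$ if $|t|>\tau$, and setting $u_\perp=0$ if $\|u_\perp\|^2>3n/4$. This changes a sample with probability at most $e^{-cn}$. It ensures $\|u\|^2\le n$ and $\mathbb E[uu^\top\mid v]\preceq I$. Since $\mathbb Evv^\top=I$, the features $x=uv^\top$ satisfy Assumption 2.

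*Separation.* View $\theta$ as an $n\times n$ matrix. For regular $v$ we have $\|Wv\|^2\le8$. The symmetric-component argument from Theorem 1 then shows that the conditional risk is $\frac1{80}$-strongly convex in $\theta v$. Since $\mathbb E[\mathbf 1_{v\text{ regular}}\,vv^\top]\succeq(1-ne^{-cn})I$, the function $F_\pm$ is $\frac1{160}$-strongly convex.

By Lemma 4, $\nabla F_\pm(W/2)=\pm\Gamma$, where
$$\Gamma=\mathbb E_v\Big[\mathbf 1_{v\text{ regular}}\,\Gamma_v\,\frac{Wv\,v^\top}{\|Wv\|^2}\Big],\qquad c/\omega\le\Gamma_v\le C/\omega .$$
Taking the inner product with $W$ gives $\|\Gamma\|_F\ge c/\omega$. Bessel's inequality for the orthonormal functions $v_1,\dots,v_n$ gives $\|\Gamma\|_F\le C/\omega$. For large $\omega_2$, Lemma 3 applies with $\varrho=2$ and verifies Assumption 3.

*Indistinguishability.* Fix the shared string and a session. As in Lemma 2, change one sample from $\tilde P_+$ to $\tilde P_-$, and let $Y$ be the other samples.

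For each download $\pi$, let $\mathsf O_\pi$ be the law of the reply on one fixed dataset. By privacy, the reply $o$ on any dataset has density $e^\alpha f_{\pi,o,Y}(u,v)$ with respect to $\mathsf O_\pi$, where $0\le f_{\pi,o,Y}\le1$. Put
$$X_\pi=\mathbb E_{P_0}f_{\pi,o,Y}(u,v)\,e^{i\xi u^\top Wv}.$$
We use $|\psi|\le d^2$, $|X_\pi|\le1$, and the domination of the law of $Y$ by $d^{2T}P_0^{T-1}$. Whatever the server sends, the change moves the law of the reply in total variation by at most
$$e^\alpha d^2\Big(2e^{-\rho\omega^2}+e^{-cn}+d^{2T}\sum_\pi\Pr\big[|X_\pi|>2e^{-\rho\xi^2}\big]\Big).$$
Here the probability is over $Y\sim P_0^{T-1}$, $o\sim\mathsf O_\pi$, and $\xi$ uniform on $[\omega,2\omega]$. None of these laws depends on $W$.

By Lemma 6, the last term in the parentheses has mean at most $d^{2T}2^{Rd}e^{-K_0d}\le e^{-d}$ over $W$. Its mean over typical $W$ is therefore at most $2e^{-d}$.

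Sum over the $MT$ sample changes, average over the shared string, and add the effect of truncation. Since $e^\alpha\le M$ and $Td^2\le M$, some typical $W$ gives output laws with
$$\mathrm{TV}\le CM^3\big(M^{-5}+e^{-cn}\big)\le1/2,$$
provided $c_R$ is small. Lemma 3 gives $\mathcal R_\ell(M)\ge c/\omega^2$, which is the claimed bound. ∎
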